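# Feasibility of Augmented Lagrangian methods with one penalty parameter per constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safeguarded Augmented Lagrangian method that increases only the penalty parameters of those constraints whose violation has not improved enough. Andreani, Birgin, Martínez and Schuverdt proved that some limit point is feasible or degenerate, and asked whether more is true. In general, the natural strengthening is false: on a problem without degenerate points, the method may have an infeasible limit point although every iterate is an exact local minimizer of its subproblem. Our positive results assume that the subproblems are stopped on the gradient projected onto the tangent cone. Suppose that the inner solver is a warm-started descent method and that, at each feasible point, the constraints are analytic or satisfy CPLD. Then the infeasibility either tends to zero or eventually stays above a positive constant that depends only on the constraints, and in the second case a degenerate limit point exists. For convex constraints and any inner solver, the lower limit of the largest violation is within the factor $\sqrt\gamma/\tau$ of the least possible one, where $\gamma$ and $\tau$ are the parameters of the updating rule. With $m$ constraints, a common penalty parameter can miss by a factor of order $\sqrt m$.

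**Key words.** Nonlinear programming – Augmented Lagrangian methods – individual penalty parameters – infeasible limit points – Chebyshev approximation.

## 1. Introduction

Let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$ be a bounded box with $\ell<u$. Let $F:\Omega\to\mathbb R^n$ be continuous, and let $h=(h_1,\dots,h_m)$ be continuously differentiable on a neighborhood of $\Omega$. We consider the KKT system

$$F(x)+\nabla h(x)\lambda+\nu=0,\qquad \nu\in N_\Omega(x),\qquad h(x)=0,\qquad x\in\Omega, \tag{1}$$

where $N_\Omega$ is the normal cone. For $F=\nabla f$, it is the first-order optimality system of

$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ x\in\Omega. \tag{2}$$

Andreani, Birgin, Martínez and Schuverdt [1] analyzed two Augmented Lagrangian algorithms for (1). Algorithm A1 has a common penalty parameter. Algorithm A2 has one parameter for each constraint and updates them separately. Following [1], a point $x\in\Omega$ is *degenerate* if, for some $w\in\mathbb R^m_+$, it is a stationary point of

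$$\text{Minimize } \sum_{i=1}^m w_ih_i(x)^2\ \text{ subject to } x\in\Omega \tag{3}$$

at which the objective function of (3) is positive. Theorems 1–3 of [1] state the following.

- Every limit point of A1 is stationary for (3) with equal weights.
- *At least one* limit point of A2 is feasible or degenerate.
- For both algorithms, a feasible limit point that satisfies the Constant Positive Linear Dependence (CPLD) condition solves (1).

Thus, in the absence of degenerate points, all the limit points of A1 are feasible, whereas A2 is only known to have one feasible limit point. The authors of [1] suggested that the possible infeasible limit points of A1 form a proper subset of those of A2. Their experiments nevertheless favored A2, and they left open whether its feasibility theorem can be improved.

We answer this question as follows.

1. For arbitrary inner solvers, A2 is less safe than A1. It may have an infeasible limit point on a problem with polynomial constraints and no degenerate points (Theorem 1).
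2. A warm-started descent solver removes this defect, provided that at each feasible point the constraints are analytic or satisfy CPLD. Either all the limit points are feasible, or they all lie beyond a fixed positive level of infeasibility and one of them is degenerate (Theorem 2).
3. A2 aims at the largest violation, and not at the sum of squares. If the residuals converge to a nonzero vector, only the nearly maximal violations keep a positive weight (Theorem 3). For convex constraints, the best iterates approach a constant factor of the least possible maximal violation, independently of $m$, $n$ and $F$ (Theorem 4).
4. The suggested inclusion is false (Example 2). There are also feasible problems on which A1 has exponentially many infeasible traps, while every descent run of A2 converges to the feasible point (Example 1).

The positive results use a stopping test for the subproblems that is slightly stricter than the one in [1]. Remark 2 shows that Theorem 2 needs it.

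Individual penalty parameters go back to Powell [17]; see also [13]. They were analyzed in [10] under linear independence at all limit points. The later work on infeasibility known to us concerns a common parameter. This includes complexity bounds [6], results under error bound and Polyak–Łojasiewicz conditions [2, 14], and convergence to the closest feasible problem in the Euclidean sense [5, 8].

Several ideas are borrowed. A Łojasiewicz inequality was used in [4] to control the penalty term when there is one parameter. The CPLD part of Lemma 3 adapts the argument of [3]. Reweighted least squares was proposed for Chebyshev approximation by Lawson [15], and inequality (14) is a version of the energy estimates of Christiano et al. [9] and Ene and Vladu [12]. Reweighting constraints in order to leave local minimizers is a known heuristic in discrete search [16].

Section 2 states the algorithms and two basic lemmas. Section 3 contains the counterexample, Section 4 the dichotomy, and Section 5 the results on the largest violation. Section 6 lists what remains open.

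**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm, $v_{k,i}$ is the $i$-th component of $v_k$, and $t_+=\max\{t,0\}$. The columns of $\nabla h(x)$ are the gradients $\nabla h_i(x)$, and $\mathcal P_A$ is the projection onto $A$.

## 2. Model algorithms

For $\lambda\in\mathbb R^m$ and $\rho\in\mathbb R^m$ with positive components, put

$$G(x,\lambda,\rho)=F(x)+\sum_{i=1}^m\bigl(\lambda_i+\rho_ih_i(x)\bigr)\nabla h_i(x).$$

When $F=\nabla f$, this is the gradient of

$$L(x,\lambda,\rho)=f(x)+\lambda^Th(x)+\frac12\sum_{i=1}^m\rho_ih_i(x)^2 .$$

**Algorithm A2.** The data are $x_0\in\Omega$, $\tau\in(0,1)$, $\gamma>1$, a bounded box $B=[\bar\lambda_{min},\bar\lambda_{max}]^m$ that contains $0$, a vector $\bar\lambda_1\in B$, positive parameters $\rho_{1,1},\dots,\rho_{1,m}$, and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$, perform the following steps.

**Step 1.** *Subproblem.* Find $x_k\in\Omega$ and $\nu_k\in N_\Omega(x_k)$ with

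$$\|G(x_k,\bar\lambda_k,\rho_k)+\nu_k\|\le\varepsilon_k. \tag{4}$$

**Step 2.** *Multipliers.* Put $\lambda_{k+1,i}=\bar\lambda_{k,i}+\rho_{k,i}h_i(x_k)$ for all $i$, and choose any $\bar\lambda_{k+1}\in B$. The choice $\bar\lambda_{k+1}=\mathcal P_B(\lambda_{k+1})$ is called the *projected update*.

**Step 3.** *Penalty parameters.* Let

$$\Gamma_k=\{i\mid |h_i(x_k)|>\tau\|h(x_{k-1})\|_\infty\}. \tag{5}$$

Put $\rho_{k+1,i}=\gamma\rho_{k,i}$ for $i\in\Gamma_k$, and $\rho_{k+1,i}=\rho_{k,i}$ otherwise.

In Algorithm A1 the initial parameters are equal, and all of them are multiplied by $\gamma$ whenever $\Gamma_k\ne\emptyset$. A *run* is an infinite sequence generated by these steps. Unless stated otherwise, runs refer to A2.

*Remark 1.* The test used in [1] is

$$\|\mathcal P_\Omega[x_k-G(x_k,\bar\lambda_k,\rho_k)]-x_k\|_\infty\le\varepsilon_k. \tag{6}$$

Since $\mathcal P_\Omega(x_k+\nu_k)=x_k$, test (4) implies (6). Hence the results of [1] quoted above apply to our runs. The least possible left-hand side of (4) is the norm of the projection of $-G$ onto the tangent cone. By Brouwer's theorem, it vanishes at some point of $\Omega$. When $F=\nabla f$, the gradient projection method satisfies (4) after finitely many iterations [7].

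For a given run, define

$$\delta_k=\|h(x_k)\|_\infty,\qquad \mu_{k,i}=\rho_{k,i}h_i(x_k),\qquad E_k=\sum_{i=1}^m\rho_{k,i}h_i(x_k)^2,\qquad W_k=\sum_{i=1}^m\rho_{k,i}.$$

We call $E_k$ the *energy*. Let $I_\infty$ be the set of indices $i$ such that $\rho_{k,i}\to\infty$.

Since $\Omega$, $B$ and $\{\varepsilon_k\}$ are bounded, (4) provides a constant $R$ such that

$$\|\nabla h(x_k)\mu_k+\nu_k\|\le R\quad\text{for all }k. \tag{7}$$

Moreover, by Step 3,

$$|h_i(x_k)|\le\tau\delta_{k-1}\quad\text{for all } i\notin I_\infty\text{ and all large }k. \tag{8}$$

**Lemma 1.**

*(a) If $\{E_k\}$ is bounded, then $\delta_k\to0$.*

*(b) Suppose that, along a subsequence, $x_k\to\hat x$, $W_k\to\infty$ and $\rho_k/W_k\to w$. Then $\hat x$ is stationary for (3) with the weights $w$, and $E_k/W_k\to\sum_iw_ih_i(\hat x)^2$ along that subsequence.*

*Proof.* (a) Boundedness of the energy gives $h_i(x_k)\to0$ for $i\in I_\infty$. Together with (8), this yields $\limsup\delta_k\le\tau\limsup\delta_k$.

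(b) Dividing (7) by $W_k$, we see that $\nu_k/W_k$ tends to $-\sum_iw_ih_i(\hat x)\nabla h_i(\hat x)$. This vector belongs to $N_\Omega(\hat x)$, because $N_\Omega$ has a closed graph. The last assertion follows by continuity. □

The second assertion of the next lemma is obtained as in the proof of Theorem 2 of [1].

**Lemma 2.** *Suppose that $\liminf\delta_k>0$. Then $k/W_k\to0$, and the run has a degenerate limit point whose weights vanish outside $I_\infty$.*

*Proof.* If $\Gamma_k=\emptyset$, then $\delta_k\le\tau\delta_{k-1}$. For large $k$, the numbers $\delta_k$ lie between two positive constants. Hence there is an integer $J$ such that, eventually, any $J$ consecutive iterations include one with $\Gamma_k\ne\emptyset$. So $\prod_i\rho_{k,i}$ grows at least geometrically, and so does $W_k$.

There are infinitely many $k$ with $\|\rho_{k+1}\|_\infty>\|\rho_k\|_\infty$. For such a $k$, let $j$ be an index at which $\|\rho_{k+1}\|_\infty$ is attained. Then $j\in\Gamma_k$ and $\gamma\rho_{k,j}>W_k/m$, so

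$$E_k/W_k\ge\tau^2\delta_{k-1}^2/(\gamma m).$$

Apply Lemma 1(b) along a subsequence of these iterations. Bounded parameters receive weight zero in the limit. □

## 3. Nondegenerate infeasible limit points

We first show that the guarantee enjoyed by A1 does not extend to A2. The failure is caused neither by inexact subproblem solutions nor by a lack of regularity on the feasible set.

**Theorem 1.** *Let $\tau$, $\gamma$, $\rho_1$, $\bar\lambda_1$ and $\bar\lambda_{min}<0<\bar\lambda_{max}$ be given. There is a problem (2) with three variables, two polynomial constraints and a twice continuously differentiable objective function, with the following properties.*

*(a) No point of $\Omega$ is degenerate. At each feasible point, the gradients of the constraints and of the active bounds are linearly independent.*

*(b) Algorithm A2 with the projected update has a run with an infeasible limit point, in which every $x_k$ is a local minimizer of $L(\cdot,\bar\lambda_k,\rho_k)$ on $\Omega$.*

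*Proof.* Write $x=(a,b,c)$, let $\Omega=[-2,1]\times[-\frac12,\frac12]\times[-1,1]$, and define

$$h_1=b,\qquad h_2=1+b+\frac{a^3}{3}+ab^2,\qquad f=bc-c^2-\frac{(a+1)_+^3}{3}. \tag{9}$$

Multiplying $h$ by $s>0$ has the same effect on the algorithm as multiplying $\rho_k$ by $s^2$, and $\bar\lambda_k$ and $B$ by $s$. Taking $s$ large, we may therefore assume that

$$[-2,2]^2\subseteq B\subseteq[-M,M]^2,\qquad \rho_{1,i}\ge8(M+1)>16\quad(i=1,2).$$

*Proof of (a).* We have $\nabla h_1=(0,1,0)$ and $\nabla h_2=(a^2+b^2,\,1+2ab,\,0)$. Suppose that $\nabla h(x)\mu+\nu=0$, with $\mu_i=w_ih_i(x)$, $w\ge0$ and $\nu\in N_\Omega(x)$. The first component of this equation is

$$\mu_2(a^2+b^2)+\nu_a=0.$$

Since $h_2<0$ when $a=-2$ and $h_2>0$ when $a=1$, the two terms cannot have opposite signs. Hence either $\mu_2=0$ or $a=b=0$.

If $\mu_2=0$, the second component gives $\mu_1+\nu_b=0$. Again the terms cannot have opposite signs, so $\mu_1=0$. If $a=b=0$, then $\mu_1=\nu_b=0$, and the second component gives $\mu_2=0$. In both cases $\mu=0$, so $x$ is not degenerate.

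The feasible points are $(-3^{1/3},0,c)$, and linear independence there is immediate.

*Proof of (b).* At a given iteration, write $\rho_k=(p,q)$ and $\bar\lambda_k=(\alpha,\beta)$. We exhibit two types of local minimizers of $L$.

*Type I.* For $\sigma\in\{-1,1\}$, consider the point determined by

$$c=\sigma,\qquad b=-\frac{\sigma+\alpha}{p},\qquad h_2=-\frac\beta q,\qquad -2<a<-1.$$

The prescribed values satisfy $|b|\le1/8$ and $|h_2|\le1/8$. For such $b$, the function $h_2$ is strictly increasing in $a$, is less than $-1/8$ at $a=-2$, and is greater than $1/8$ at $a=-1$. So the point is well defined.

Near it, we may use $(h_2,b,c)$ as coordinates, and

$$L=bc-c^2+\alpha b+\frac p2b^2+\beta h_2+\frac q2h_2^2 .$$

This function increases when $c$ moves away from the bound $\sigma$. For $c=\sigma$, it is minimized by the stated values of $b$ and $h_2$. Thus the point is a local minimizer. If it is chosen as $x_k$, then $\bar\lambda_{k+1}=\lambda_{k+1}=(-\sigma,0)$.

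*Type II.* Assume that $|\alpha|=1$, $\beta=0$ and $p>4q^{3/2}$. Put $r=q^{-1/2}\le1/4$ and

$$Q=[0,2r]\times[-r/2,r/2]\times[1/2,1].$$

On $Q$ we have $7/8\le h_2\le6/5$, and

$$\partial_aL=-(a+1)^2+qh_2(a^2+b^2),\qquad \partial_bL=pb+\bigl[c+\alpha+qh_2(1+2ab)\bigr],\qquad \partial_cL=b-2c<0.$$

For $a=0$ we get $\partial_aL\le-1+3/10<0$. For $a=2r$ we get $\partial_aL\ge-9/4+7/2>0$. The bracket has modulus at most $2+1.35q<2q<pr/2$, so $\partial_bL$ has the sign of $b$ when $|b|=r/2$.

Consequently, a minimizer of $L$ on $Q$ has $0<a<2r$, $|b|<r/2$ and $c=1$. It is therefore a local minimizer on $\Omega$.

*The run.* Start by choosing points of type I, with alternating signs $\sigma$. From the second such iteration on, $h_2(x_k)=0$ and $\delta_k=|h_1(x_k)|=2/p$. Hence $q$ does not change. If $p$ is not increased at one of these iterations, then $\delta_{k+1}=\delta_k$, and $p$ is increased at the next one.

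After finitely many iterations, and at least two, we have $p>4q^{3/2}$. Now choose one point of type II. There $h_2\ge7/8>\tau\delta_{k-1}$, so $q$ is multiplied by $\gamma$. Return to type I and repeat the cycle indefinitely.

Then $q\to\infty$, and the iterates of type II converge to $(0,0,1)$, where $h=(0,1)$. □

By Theorem 1 of [1], all the limit points of A1 on this problem are feasible.

## 4. Convergence to feasible points

The run just constructed jumps from nearly feasible points to points of very large energy. We now prove that, under a mild assumption on the constraints, this is the only way in which a run can keep leaving the feasible set.

Write the bounds as inequality constraints. Recall that CPLD holds at a feasible point $\bar x$ when the following is true for every family of equality constraints and active inequality constraints: if a nontrivial combination of their gradients vanishes at $\bar x$, with nonnegative coefficients on the inequalities, then these gradients are linearly dependent on a neighborhood of $\bar x$.

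**Assumption T.** *At each feasible point $\bar x$, either CPLD holds, or the restriction of $h$ to some ball around $\bar x$ is definable in an o-minimal structure.*

The second alternative includes all real analytic and all semialgebraic constraints, without any constraint qualification. We use the following facts from [11].

- Derivatives of definable functions are definable.
- A point in the closure of a definable set is the limit of a definable curve in that set.
- A definable family of nonempty sets has a definable selection.
- After reducing $t_0$, a definable function on $(0,t_0)$ is $C^1$, has constant sign, and is constant or strictly monotone.

The next inequality is uniform with respect to the weights. This is what allows the penalty parameters to be arbitrarily unbalanced.

**Lemma 3.** *Under Assumption T, there exists $\Delta>0$ such that*

$$\sum_{i=1}^mw_ih_i(x)^2\le\Bigl\|\sum_{i=1}^mw_ih_i(x)\nabla h_i(x)+\nu\Bigr\| \tag{10}$$

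*for all $x\in\Omega$ with $\|h(x)\|_\infty\le\Delta$, all $w\in\mathbb R^m_+$ and all $\nu\in N_\Omega(x)$.*

*Proof.* Otherwise, (10) fails at triples $(y_j,w_j,\nu_j)$ such that $y_j$ converges to a feasible point $\bar x$.

*First case: $h$ is definable near $\bar x$.* There are definable maps $x(t)$, $w(t)$, $\nu(t)$ on an interval $(0,t_0)$ at which (10) fails, with $x(t)\to\bar x$ as $t\to0$. The curve is not constant, since (10) holds at $\bar x$.

After reducing $t_0$, the curve is $C^1$, $x'(t)\ne0$, and each coordinate is constant or strictly monotone. In particular, the curve has finite length. A strictly monotone coordinate does not touch its bounds on the open interval, so $\nu(t)^Tx'(t)=0$.

Put $\varphi_i(t)=h_i(x(t))$. We may assume that each $\varphi_i$ is identically zero or nowhere zero. In the latter case, the definable function $\varphi_i'/\varphi_i-\|x'\|$ has constant sign near $0$. If it were nonpositive, then $(\log|\varphi_i|)'\le\|x'\|$. By finiteness of the length, $\log|\varphi_i(t)|$ would be bounded below as $t\to0$, contradicting $\varphi_i(t)\to0$.

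Hence $\varphi_i\varphi_i'\ge\varphi_i^2\|x'\|$ for all $i$ and all small $t$. It follows that

$$\|x'\|\sum_iw_i\varphi_i^2\le\sum_iw_i\varphi_i\varphi_i'=\Bigl(\sum_iw_ih_i\nabla h_i+\nu\Bigr)^Tx' .$$

By the Cauchy–Schwarz inequality, (10) holds on the curve. This is a contradiction.

*Second case: CPLD holds at $\bar x$.* Put $\eta_{j,i}=w_{j,i}h_i(y_j)$. The vector $\eta_j$ is nonzero, and by homogeneity we may assume that $\|\eta_j\|_1=1$. The failure of (10) gives

$$\|\nabla h(y_j)\eta_j+\nu_j\|<\|h(y_j)\|_\infty\to0.$$

Along a subsequence, $\eta_j\to\eta\ne0$ and $\nu_j\to\nu$, with $\nabla h(\bar x)\eta+\nu=0$.

Form the family that consists of the functions $\operatorname{sign}(\eta_i)h_i$ with $\eta_i\ne0$, together with the bound constraints that correspond to the nonzero components of $\nu$. All these functions vanish at $\bar x$. At $y_j$, for large $j$, those of the first kind are positive and those of the second kind are zero. A positive combination of their gradients vanishes at $\bar x$.

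Choose a minimal nonempty subfamily $g_0,\dots,g_s$ with this last property. The gradients of the bounds involved are linearly independent, so we may take $g_0$ of the first kind. The vectors $\nabla g_1(\bar x),\dots,\nabla g_s(\bar x)$ are linearly independent. Indeed, a multiple of a relation among them could otherwise be subtracted from the positive combination to reduce its support. Thus

$$\nabla g_0(\bar x)=-\sum_{i=1}^s\theta_i\nabla g_i(\bar x),\qquad \theta_i>0.$$

By CPLD, $\nabla g_0(x)$ lies in the span of $\nabla g_1(x),\dots,\nabla g_s(x)$ for all $x$ near $\bar x$. Using local coordinates that include $g_1,\dots,g_s$, we obtain $g_0=\Phi(g_1,\dots,g_s)$. Here $\Phi$ is $C^1$, $\Phi(0)=0$, and the partial derivatives of $\Phi$ are negative near $0$. If $s=0$, this means that $g_0$ vanishes near $\bar x$.

Since $g_i(y_j)\ge0$ for $i\ge1$, we get $g_0(y_j)\le0$ for large $j$. This is a contradiction. □

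For problem (2), any monotone inner solver that starts at $x_{k-1}$ satisfies

$$L(x_k,\bar\lambda_k,\rho_k)\le L(x_{k-1},\bar\lambda_k,\rho_k). \tag{11}$$

The function $f+\lambda^Th$ is bounded on $\Omega\times B$, and $\rho_k\le\gamma\rho_{k-1}$. Therefore (11) implies that, for some constant $C$,

$$E_k\le C(1+E_{k-1})\quad\text{for all }k\ge2. \tag{12}$$

We work with (12), which also makes sense when $F$ is not a gradient.

**Theorem 2.** *Let Assumption T hold, and let $\Delta>0$ be any number with the property stated in Lemma 3. Consider a run of Algorithm A2.*

*(a) Either $\delta_k\to0$, or $\delta_k>\Delta$ infinitely often.*

*(b) If (12) holds, then either $\delta_k\to0$, or $\delta_k>\Delta$ for all large $k$. In the second case there is a degenerate limit point whose weights vanish on every constraint with $\max_\Omega|h_i|\le\tau\Delta$.*

*(c) If $\Omega$ has no degenerate point, then $\delta_k\to0$ if and only if (12) holds for some $C$.*

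*Proof.* By (7) and (10), we have $E_k\le R$ whenever $\delta_k\le\Delta$. Hence (a) follows from Lemma 1(a).

To prove (b), choose $k_0\ge2$ such that, for all $k\ge k_0$, inequality (8) holds and

$$\rho_{k,i}\ge C(1+R)/\Delta^2\quad\text{for all } i\in I_\infty.$$

Suppose that $\delta_{k-1}\le\Delta$ for some $k\ge k_0$. Then $E_{k-1}\le R$, and (12) gives $E_k\le C(1+R)$. Consequently $|h_i(x_k)|\le\Delta$ for $i\in I_\infty$. For the other indices, (8) gives $|h_i(x_k)|\le\tau\Delta$. Thus $\delta_k\le\Delta$. By induction this bound holds at all later iterations, and $\delta_k\to0$ by (a).

Otherwise, $\delta_k>\Delta$ for all large $k$. A constraint with $\max_\Omega|h_i|\le\tau\Delta$ then belongs to $\Gamma_k$ only finitely often. Lemma 2 supplies the required limit point.

In (c), sufficiency follows from (b). Conversely, if $\delta_k\to0$, then $E_k\le R$ for large $k$. So $\{E_k\}$ is bounded and (12) holds. □

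The level $\Delta$ depends only on $h$ and $\Omega$. Combining Theorem 2 with Theorem 3 of [1], we obtain for A2 the guarantee that was known for A1.

**Corollary 1.** *Suppose that $F=\nabla f$, that Assumption T holds, and that $\Omega$ has no degenerate point. Then all the limit points of a run that satisfies (11) are feasible, and those at which CPLD holds are KKT points.*

*Remark 2.* By Theorem 1, condition (12) cannot be dropped from Theorem 2(b). The other features of that statement are also needed. In the three examples below we take $\bar\lambda_k=0$.

(i) *Assumption T cannot be omitted.* Let $F=0$ and $h(x)=x^5(2+\sin(1/x))$ on $[-1,1]$, with $h(0)=0$. There are infeasible local minimizers of $h^2$ with arbitrarily small violation. Each one gives a constant run, so no level $\Delta$ separates the two alternatives.

(ii) *Test (6) cannot replace (4).* In (9), delete the variable $c$ and the terms that contain it, restrict $b$ to $[-\frac12,0]$, and take initial parameters at least $16$. There is still no degenerate point, by the same sign argument.

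For small $t>0$, let $y_t$ be the point with $b=-t$ and $h_2=0$. There $G=(0,-pt)$ and $L=pt^2/2$. So (6) holds with $\varepsilon_k=t$, whatever the value of $p$.

Stay at $y_t$, where only $p$ grows, until $p>\max\{4q^{3/2},q/t^2\}$. Then move to a minimizer of $L$ on $[0,2r]\times[-r/2,0]$. As before, this is a local minimizer on $\Omega$ at which $q$ is increased. It satisfies $0<L<q/2$, so the move is a descent step. Next, move to $y_{t'}$, with $t'\le t/2$ so small that (11) holds, and repeat. The tolerances tend to zero, and there are both feasible and infeasible limit points.

(iii) *In the second alternative, some limit points may be nondegenerate.* Let $F=0$ and $\Omega=[-1,4]$. Let $h$ be smooth and nowhere zero, equal to $(x,x-1)$ near $[0,1]$ and to $(\sqrt{\tau/2},0)$ near $[3,4]$.

For $\rho_k=(p,q)$, the points $4$ and $y=q/(p+q)$ are local minimizers, with energies $p\tau/2$ and $py$. While the run stays at $4$, only $p$ grows. While it follows $y$ and $y<\tau/2$, only $q$ grows, except possibly at the first of these iterations.

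In the $j$-th cycle, stay at $4$ until $y<\min\{1/j,\tau/2\}$, follow $y$ until $y\ge\tau/2$, and then return to $4$. All these steps satisfy (11). The point $0$ is an infeasible limit point, and it is not degenerate.

The restriction on the weights in Theorem 2(b) has no counterpart for A1. It can make A2 strictly more reliable on feasible nonconvex problems.

*Example 1.* Let $N>2/\tau^2$ be an integer, $\Omega=[-1,2]$, and

$$h_1(x)=x,\qquad h_2(x)=\tau\sin(x^N).$$

The only feasible point is $0$. The derivative of $\|h\|^2/2$ is

$$x\Bigl(1+\frac{\tau^2N}{2}x^{N-2}\sin(2x^N)\Bigr).$$

For $x>0$ and $j=1,2,\dots$, it is negative when $x^N=j\pi-\pi/4$ and positive when $x^N=j\pi$. Hence $\|h\|^2$ has at least $\lfloor2^N/\pi\rfloor$ infeasible local minimizers. With $F=0$ and $\bar\lambda_k=0$, each of them is a constant descent run of A1.

Now let $|x|\le1$ and $t=x^N$. Then

$$xh_2h_2'=\tau^2Nt\sin t\cos t\ge(N\cos1)\,h_2^2\ge h_2^2.$$

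Also, $xh_1h_1'=h_1^2$, and $x\nu\ge0$ for $\nu\in N_\Omega(x)$. So (10) holds with $\Delta=1$.

Since $|h_2|\le\tau\Delta$, the second alternative of Theorem 2(b) would give a nonzero stationary point of $x^2$ on $\Omega$. There is none. Therefore every run of A2 that satisfies (12) converges to $0$, for every $F$ and every choice of the multipliers.

## 5. Convergence to points of small maximal violation

We now ask which infeasible points attract A2. Neither Assumption T nor condition (12) is used in this section. For an infeasible point $x$, let

$$I_>(x)=\{i\mid|h_i(x)|>\tau\|h(x)\|_\infty\},\qquad I_\ge(x)=\{i\mid|h_i(x)|\ge\tau\|h(x)\|_\infty\}.$$

**Theorem 3.**

*(a) Suppose that $h(x_k)$ converges to a nonzero vector. Then every limit point $\hat x$ is stationary for (3), with weights that are positive on $I_>(\hat x)$ and zero outside $I_\ge(\hat x)$.*

*(b) Conversely, let $\hat x$ be infeasible and stationary for (3), with weights that are positive exactly on $I_>(\hat x)$. Then, for some constant $F$ and some initial data, $x_k\equiv\hat x$ is a run with the projected update.*

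*Proof.* (a) For large $k$ we have $I_>(\hat x)\subseteq\Gamma_k\subseteq I_\ge(\hat x)$. Each sequence $\rho_{k,i}/\gamma^k$ is nonincreasing. It is eventually constant if $i\in I_>(\hat x)$, and it tends to zero if $i\notin I_\ge(\hat x)$. Since $I_>(\hat x)$ is nonempty, Lemma 1(b) applies.

(b) Take $x_0=\hat x$. Put $\rho_{1,i}=w_i$ for $i\in I_>(\hat x)$, and $\rho_{1,i}=1$ otherwise. Let $\bar\lambda_{1,i}$ be $\bar\lambda_{max}$, $\bar\lambda_{min}$ or $0$, according as $h_i(\hat x)$ is positive, negative or zero. Define

$$F\equiv-\nabla h(\hat x)\bar\lambda_1-\sum_{i\notin I_>(\hat x)}h_i(\hat x)\nabla h_i(\hat x).$$

Along the constant sequence, $\bar\lambda_k=\bar\lambda_1$ and $\Gamma_k=I_>(\hat x)$. Hence

$$-G(\hat x,\bar\lambda_k,\rho_k)=-\gamma^{k-1}\sum_iw_ih_i(\hat x)\nabla h_i(\hat x)\in N_\Omega(\hat x).\qquad\square$$

Apart from ties $|h_i|=\tau\|h\|_\infty$, Theorem 3 characterizes the infeasible points to which A2 can converge. In particular, A2 cannot converge to a point at which some feasible direction decreases all the violations in $I_\ge$ to first order. This is so even if the point is a strict local minimizer of $\|h\|^2$.

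For convex constraints we obtain a global estimate, without assuming that the residuals converge.

**Assumption C.** *Each $h_i$ is either affine, or of the form $h_i(x)=g_i(x)+x_{j(i)}$ with $g_i$ convex on $\Omega$. In the second case, the slack variable $x_{j(i)}$ occurs nowhere else in $h$, and $u_{j(i)}\ge-\min_\Omega g_i$.*

This covers linear equalities and convex inequalities written with slack variables. The mapping $F$ remains arbitrary. Let

$$\delta_*=\min_{x\in\Omega}\|h(x)\|_\infty.$$

**Theorem 4.** *Let Assumption C hold, and consider any run of Algorithm A2. If $\delta_*=0$, all the limit points are feasible. If $\delta_*>0$, all the limit points are degenerate, and*

$$\delta_*\le\liminf_{k\to\infty}\|h(x_k)\|_\infty\le\frac{\sqrt\gamma}{\tau}\,\delta_* .$$

*Proof.* We first show that there is a constant $K$ such that

$$\mu_k^Th(y)\ge E_k-K\quad\text{for all }y\in\Omega\text{ and all }k. \tag{13}$$

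Let $D_i=h_i(y)-h_i(x_k)-\nabla h_i(x_k)^T(y-x_k)$. These numbers are nonnegative and bounded by a constant $D$. They vanish for affine constraints.

Suppose that $h_i$ is a constraint with a slack variable and that $\mu_{k,i}<0$. Then $h_i(x_k)<0$, so the slack is below its upper bound and $\nu_{k,j(i)}\le0$. Component $j(i)$ of (7) now gives $|\mu_{k,i}|\le R$.

Since $\nu_k^T(y-x_k)\le0$, we obtain

$$\mu_k^T\bigl(h(y)-h(x_k)\bigr)\ge\bigl(\nabla h(x_k)\mu_k+\nu_k\bigr)^T(y-x_k)+\sum_i\mu_{k,i}D_i\ge-R\operatorname{diam}\Omega-mRD.$$

As $\mu_k^Th(x_k)=E_k$, this proves (13).

If $\delta_*=0$, take $y$ feasible in (13). Then $E_k\le K$, and Lemma 1(a) applies.

Assume now that $\delta_*>0$, and put $\delta=\liminf\delta_k\ge\delta_*$. For every $i$,

$$\rho_{k+1,i}h_i(x_{k+1})^2\ge2\mu_{k,i}h_i(x_{k+1})-\frac{\mu_{k,i}^2}{\rho_{k+1,i}}.$$

Sum these inequalities and use (13) with $y=x_{k+1}$. Since $W_{k+1}-W_k=(\gamma-1)\sum_{i\in\Gamma_k}\rho_{k,i}$, we get

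$$\begin{aligned}E_{k+1}&\ge E_k-2K+\Bigl(1-\frac1\gamma\Bigr)\sum_{i\in\Gamma_k}\rho_{k,i}h_i(x_k)^2\\&\ge E_k-2K+\frac{\tau^2\delta_{k-1}^2}{\gamma}\,(W_{k+1}-W_k).\end{aligned} \tag{14}$$

By Lemma 2, $k/W_k\to0$. Summing (14) over $k$ therefore yields

$$\liminf_{k\to\infty}\frac{E_k}{W_k}\ge\frac{\tau^2\delta^2}{\gamma}>0. \tag{15}$$

By Lemma 1(b), every limit point is degenerate.

Finally, take in (13) a point $y$ with $\|h(y)\|_\infty=\delta_*$. By the Cauchy–Schwarz inequality,

$$E_k-K\le\delta_*\|\mu_k\|_1\le\delta_*\sqrt{W_kE_k}.$$

By (15), $W_kE_k\to\infty$. Dividing by $\sqrt{W_kE_k}$, we obtain $\limsup E_k/W_k\le\delta_*^2$. Comparison with (15) gives $\tau\delta/\sqrt\gamma\le\delta_*$. □

*Remark 3.* (i) For $\gamma=10$ and $\tau=0.5$, the best-performing values in [1], the factor is less than $6.4$. It tends to $1$ as $\gamma$ and $\tau$ tend to $1$.

(ii) The estimate comes with a certificate. For affine $h$ and $\mu_k\ne0$, the number $\min_{y\in\Omega}\mu_k^Th(y)/\|\mu_k\|_1$ is available in closed form and is a lower bound for $\delta_*$. When $\delta_*>0$, (13) and (15) show that its lower limit is at least $(\tau/\sqrt\gamma)\liminf\delta_k$.

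(iii) No factor smaller than $1/\tau$ is valid. Let $h(x)=(ax,x-1)$ on $[-1,1]$, with $a>0$, so that $\delta_*<1$. For $1<\theta<1/\tau$, the point $\theta/(a+\theta)$ satisfies the hypothesis of Theorem 3(b). Its violation tends to $\theta$ as $a\to\infty$.

(iv) No bound independent of $m$ holds for A1. On $[-1,1]$, let $h_1(x)=\sqrt{m-1}\,x$ and $h_i(x)=x-1$ for $i\ge2$. Then $\delta_*\le1$. However, A1 converges to the least-squares point $1/2$, where the violation is at least $\sqrt{m-1}/2$.

The last example disproves the inclusion suggested in [1], with no restriction on the inner solver.

*Example 2.* On $\Omega=[-2,2]$, let $h_1(x)=x-1$ and $h_i(x)=x+1$ for $i=2,\dots,m$. Here $\delta_*=1$, and every run of A1 converges to $\bar x=(2-m)/m$.

Let $\hat x$ be a limit point of A2, with weights $w$ as in Lemma 1(b). Then $\hat x=2w_1-1$ and $\sum_iw_ih_i(\hat x)^2=1-\hat x^2$. By (15), $1-\hat x^2\ge\tau^2/\gamma$. On the other hand, $1-\bar x^2<4/m$. So, if $m\ge4\gamma/\tau^2$, the limit of A1 is not a limit point of any run of A2.

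## 6. Conclusions

The feasibility theory of individual penalty parameters depends on the inner solver. If that solver may return arbitrary local minimizers, nondegeneracy does not exclude infeasible limit points. With warm-started descent, test (4) and Assumption T, it does. Under the last two hypotheses and nondegeneracy, the growth condition (12) is exactly what separates successful runs from unsuccessful ones.

The two algorithms also respond to different measures of infeasibility. A common parameter leads to least squares, whereas individual parameters lead to an approximate Chebyshev problem. Example 1 shows that this difference can make A2 succeed where A1 is trapped. This is compatible with the feasibility counts reported in [1], although we have not tested whether it explains them.

Some questions remain. Theorem 4 bounds the lower limit of the violation and not the violation at every limit point, and we do not know whether its factor $\sqrt\gamma$ is sharp. For nonconvex constraints, Theorem 3 requires convergent residuals. When the residuals keep oscillating away from zero, we obtain only the degenerate limit point of Lemma 2.
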